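# HOW MANY IRRELEVANT PREDICTORS CHANGE THE KNOTS? SHARP THRESHOLDS IN A GAUSSIAN PARTLY LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Wang and Zheng proved that $AIC^*$ and $AICC^*$ select the linear part of a partly linear model consistently. They assumed that irrelevant predictors change the selected number of spline knots by only $o_P(\log n)$. We determine when this is true, for equally spaced design points and knots, normal errors, independent normal predictors, a smooth regression function outside the spline spaces, and exact minimization of the criterion. With $q$ irrelevant predictors, the assumption holds simultaneously for all $2^q$ correct models if and only if $q=o(\sqrt{n/\log n})$. If $q\sqrt{\log n/n}\to c$, the probability that all these models select the same knots tends to $e^{-\theta_mc}$, where $\theta_m$ is explicit and depends only on the spline degree $m$. For the full model alone, with $q=o(n)$, the assumption holds if and only if $q=o(n^{1-1/(8m+12)}(\log n)^{-1/4})$. Adjusting the penalty per knot in that model extends this range to $q=o(n/\log n)$, and no deterministic adjustment of it goes further.

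**Key words.** $AIC$, $AICC$, knot selection, partly linear model, stability, sharp threshold.

## 1 Introduction

A partly linear model (cf. [2]) leaves two choices to the analyst: which predictors enter linearly, and how flexible the nonparametric term should be. Let the data follow

$$Y_i=X_{0i}'\beta_0+g_0(T_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}$$

A candidate model consists of $p$ linear predictors and a spline space of dimension $N$. Write $n\hat\sigma^2$ for its residual sum of squares. Following a suggestion by a referee of [3], Shi, Wang and Zheng [1] studied the criteria

$$AIC^*=n\log\hat\sigma^2+p\log n+2N,\qquad AICC^*=AIC^*+\frac{2(N+1)(N+2)}{n-N-2}. \tag{1.2}$$

Their consistency theorem rests on a hypothesis about how the two choices interact. Assumption 5 of [1] says that adding irrelevant predictors to the true model changes the selected $N$ by $o_P(\log n)$. It is supported there by numerical experience.

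Other work leaves this hypothesis undecided. Chen and Chen [4] also impose a condition on the random criterion (see the discussion in [5]). Bunea [5] proves consistent covariate selection with a deterministic number of knots. Xie and Huang [6] allow a diverging number of predictors, again with a deterministic spline dimension in their theory. The efficiency results of [1], [7] and [8] concern the loss only to first order, so they cannot locate a polynomially large $N$ to within $\log n$. Finer results describe the fluctuation of a selected kernel bandwidth [9] and the variance of differences of cross-validation criteria [10], but do not address the addition of predictors.

In this paper we find how many irrelevant predictors the hypothesis can tolerate. We take them to be independent normal noise, so that no failure can be blamed on confounding. When their number $q$ is fixed, as in [1], we prove the hypothesis in our setting. When $q$ grows, the hypothesis has two readings, one for all correct models at once and one for a single model named in advance. We obtain the sharp threshold and the critical limit law for each.

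The mechanism is as follows. Spline spaces with nearby numbers $k$ of equal cells are not nested, so the criterion is a rough function of $k$. Its smallest values are about $\sqrt{k/\log k}$ apart, and they occur at points about $k^{3/4}(\log k)^{-1/4}$ apart. One irrelevant predictor changes the difference between two such values by about $\pm\sqrt{k/n}$. A well-chosen subset aligns the signs and changes it by about $q\sqrt{k/n}$. In the full model the signs are random and give only $\sqrt{qk/n}$, but the lost degrees of freedom also tilt the criterion by about $q/n$ per knot. These three effects give the three thresholds.

Several tools are borrowed. The Bernoulli form of the spline bias is classical [11], as are the Fourier description of spline projections [12, Section 5.4] and Poisson limits for Gaussian extremes [13]. The sensitivity of maxima to small independent perturbations is studied in [14] and [15]. Formula (2.3) is an instance of the collision probability in [16], and Step 2 in the proof of Theorem 1 is a law of large numbers for random sets in the manner of [17].

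Section 2 states the results, Section 3 derives them from six lemmas, and Section 4 proves the lemmas.

## 2 Main Results

Fix $m\ge1$ and put $r=m+1$. Let $\mathcal S_k$ be the space of splines of degree $m$ on $[0,1]$ with simple knots $j/k$, $0<j<k$. Its dimension is $N=k+m$.

**Assumption 1** $T_i=i/n$. The candidate spline spaces are $\mathcal S_1,\dots,\mathcal S_{K_n}$, where $K_n^2=o(n)$ and $K_n/n^{1/(2r+1)}\to\infty$.

**Assumption 2** The derivative $g_0^{(r)}$ is Lipschitz continuous and not identically zero.

**Assumption 3** There are $p_0$ relevant predictors with fixed nonzero coefficients, and $q=q_n\le n/2$ irrelevant ones. All predictor values are i.i.d. $N(0,1)$. The errors are i.i.d. $N(0,\sigma_0^2)$ and independent of the predictors.

For this design the knots are the interpolated sample quantiles, as in [1], and $K_n^2=o(n)$ is the size condition in Assumption 2 of [1].

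Throughout, *the criterion* is either $AIC^*$ or $AICC^*$. A correct model consists of the relevant predictors and a subset $S\subset[q]=\{1,\dots,q\}$ of the irrelevant ones. Let $\hat k(S)$ minimize the criterion of this model over $k\le K_n$. We use the exact minimizer and do not analyse the stepwise search mentioned in [1].

**Definition 1** Knot selection is *uniformly stable* if $\max_{S\subset[q]}|\hat k(S)-\hat k(\emptyset)|=o_P(\log n)$.

**Definition 2** Given a deterministic sequence $s_n$, let $\tilde k$ minimize the criterion of the full model $S=[q]$ plus $s_nN$. Knot selection is *stable in the full model* if $\tilde k-\hat k(\emptyset)=o_P(\log n)$.

The constants in the results come from the function

$$f(x)=\frac{x^{-2r}}{\sum_{j\in\mathbb Z}(x+j)^{-2r}},$$

extended continuously to the integers. Put $\kappa=\int_{\mathbb R}f^2$. Since $\int f=1$ and $0<f<1$ almost everywhere, we have $0<\kappa<1$. Define

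$$v_1=2(1-\kappa)+\frac2r,\qquad v_2=1-\kappa+\frac1{2r},\qquad \theta_m=\frac2\pi\Big\{\frac{3v_2}{(2r+1)v_1}\Big\}^{1/2}.$$

For linear splines, $\kappa=(56+3\sqrt3)/70$ and $\theta_1\approx0.27$.

Let $\psi$ be the $1$-periodic function that agrees on $[0,1]$ with the $r$th Bernoulli polynomial divided by $r!$. Put

$$A_n=\frac n{\sigma_0^2}\int_0^1\psi^2\int_0^1(g_0^{(r)})^2,\qquad k_*=(2rA_n)^{1/(2r+1)},$$

$$a_n=\Big(\frac{2v_1k_*}{3\log k_*}\Big)^{1/2},\qquad w_n=\Big(\frac{k_*a_n}{2r+1}\Big)^{1/2}. \tag{2.1}$$

Thus $k_*\asymp n^{1/(2m+3)}$ and $w_n\asymp k_*^{3/4}(\log k_*)^{-1/4}$.

Finally, let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit-rate Poisson process, and set

$$\delta_j=\Big[2\min_{y\in\mathbb R}\Big\{(y-\log\tau_j)^2+\sum_{l<j}(y-\log\tau_l)_+^2\Big\}\Big]^{1/2}. \tag{2.2}$$

**Theorem 1** *Suppose that Assumptions 1–3 hold and $q\sqrt{\log n/n}\to c\in[0,\infty]$.*

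(i) *For every deterministic sequence $0\le\ell_n=o(w_n)$,*

$$P\Big\{\max_{S\subset[q]}|\hat k(S)-\hat k(\emptyset)|\le\ell_n\Big\}\longrightarrow e^{-\theta_mc}.$$

(ii) *If $c<\infty$, the number of distinct values of $\hat k(S)$, $S\subset[q]$, converges in distribution to $\#\{j:\delta_j\le\theta_mc\}$. If $c=\infty$, it tends to infinity in probability.*

Neither limit involves $g_0$, $\beta_0$ or $\sigma_0$. Part (i) covers both $\ell_n=0$ and $\ell_n=\log n$: the selected knot numbers either all coincide, or some differ by a power of $n$.

For the full model, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define

$$\Psi(c)=\int_{\mathbb R}\frac{\phi(x)\,dx}{\Phi(x)+e^{c^2/2-cx}\,\Phi(c-x)},\qquad c\ge0. \tag{2.3}$$

The denominator equals $E\max(1,e^{c(\xi-x)})$ for $\xi\sim N(0,1)$. Hence $\Psi$ is continuous, $\Psi(0)=1$, $\Psi(c)<1$ for $c>0$, and $\Psi(c)\to0$ as $c\to\infty$.

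**Theorem 2** *Suppose that Assumptions 1–3 hold and $1\le q=o(n)$. Let $s_n$ be any deterministic sequence, and put*

$$\varrho=\frac q{n-q},\qquad c_n^2=\frac{(\varrho-s_n)^2w_n^2+4v_2\varrho k_*}{a_n^2}.$$

*Then*

$$P\{\tilde k=\hat k(\emptyset)\}-\Psi(c_n)\longrightarrow0.$$

*Moreover, $P\{0<|\tilde k-\hat k(\emptyset)|\le k_*^a\}\to0$ for some $a>0$ depending only on $m$.*

We have $w_n^2/a_n^2\asymp(k_*\log k_*)^{1/2}$ and $k_*/a_n^2\asymp\log n$. Applying the two theorems along subsequences gives the following.

**Corollary** *Suppose that Assumptions 1–3 hold, and in* (ii) *and* (iii) *that $1\le q=o(n)$.*

(i) *Knot selection is uniformly stable if and only if $q=o(\sqrt{n/\log n})$.*

(ii) *With $s_n=0$, it is stable in the full model if and only if $q=o(n^{1-1/(8m+12)}(\log n)^{-1/4})$.*

(iii) *Some deterministic $s_n$ makes it stable in the full model if and only if $q=o(n/\log n)$. In that case $s_n=q/(n-q)$ works.*

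**Remark** Part (iii) does not require $q$ to be known. One may replace $2N$ in (1.2) by $\{2+p/(n-p)\}N$, since this changes the criterion of the true model by $o(1)$ and gives $s_n=\varrho+O(1/n)$ in the full model.

For bounded $q$, Theorem 1 proves Assumption 5 of [1] in our setting. Combined with Lemma 5(ii) below, it shows that the residual sums of squares of the correct models, at their selected knots, differ by $O_P(1)$. This proves Assumption 6 of [1] as well.

The last theorem places these thresholds beside the threshold for consistency. It is the counterpart of the known failure of $BIC$ beyond roughly $\sqrt n$ candidate predictors (cf. [18]).

**Theorem 3** *Suppose that Assumptions 1–3 hold and $q/\sqrt{n\log n}\to c\in[0,\infty]$. Minimize the criterion over $k$ and over all subsets of the $p_0+q$ predictors. The probability of selecting exactly the relevant predictors tends to $\exp(-c\sqrt{2/\pi})$.*

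Uniform stability is therefore lost a factor $\log n$ earlier than consistency. When $\sqrt{n/\log n}\ll q\ll\sqrt{n\log n}$, the criterion is consistent although the correct models select unboundedly many different knot sets.

## 3 Proof of Theorems

By rescaling $Y$ we take $\sigma_0=1$. The two criteria differ by $o(1)$ uniformly in $k\le K_n$. All our expansions allow such an error, so they apply to both.

We write "const" for a random quantity that does not depend on $k$, and "w.h.p." for "with probability tending to one". The letters $C$ and $c_0$ denote positive constants that may change from line to line. Order symbols are uniform in the indices under consideration. Put

$$D(k)=A_nk^{-2r}+k,\qquad u=\sqrt{\tfrac32\log k_*},\qquad x(k)=\frac{k-k_*}{w_n},$$

$$\mathcal K=\{k\in\mathbb N:k_*/2\le k\le2k_*\},\qquad \mathcal W=\{k\in\mathbb N:|k-k_*|\le k_*^{3/4}\log k_*\}.$$

The convex function $D$ is minimized at $k_*$, with $A_nk_*^{-2r}=k_*/(2r)$ and $D''(k_*)=(2r+1)/k_*$. Also $a_n=\sqrt{v_1k_*}/u$ and $k_*=O(n^{1/5})$.

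Let $P_k$ be the orthogonal projection in $\mathbb R^n$ onto the sampled splines from $\mathcal S_k$. Put $\mathbf g=(g_0(T_i))_{i\le n}$, $b_k=(I-P_k)\mathbf g$ and $B_k=\|b_k\|^2$. Let $H_k$ be the hat matrix for $\mathcal S_k$ together with the relevant predictors, and define

$$e_k=(I-H_k)Y,\qquad d_k=e_k-\varepsilon,\qquad R_k=\|e_k\|^2,\qquad C_k=R_k-\|\varepsilon\|^2+2k.$$

These quantities are measurable with respect to the $\sigma$-field $\mathcal F$ generated by $\varepsilon$ and the relevant predictors. The $n\times q$ matrix $Z$ of irrelevant predictors is independent of $\mathcal F$. Let $R_k(S)$ be the residual sum of squares after the columns $Z_S$ are added.

The following lemmas hold under Assumptions 1–3 and are proved in the Appendices.

**Lemma 1** (i) *For $k\le K_n$, we have $B_k=A_nk^{-2r}+O(1+nk^{-2r-1})$ and $B_k+k\asymp D(k)$.*

(ii) *For distinct $k,l\in\mathcal W$, we have $|b_k'b_l|\le Ck_*|k-l|^{-1/4}$.*

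**Lemma 2** *For distinct $k,l\in\mathcal W$, we have $\mathrm{tr}(P_kP_l)=\kappa k_*+O(k_*^{4/5})$.*

**Lemma 3** (i) *For $k\le K_n$, we have $\|d_k-b_k+P_k\varepsilon\|^2=O_P(\log n)$, $\|d_k\|^2+|\varepsilon'd_k|=O_P(D(k))$, and*

$$C_k=B_k+2k+2b_k'\varepsilon-\|P_k\varepsilon\|^2+O_P(\log n)=B_k+k+O_P\big(\sqrt{D(k)\log n}\big).$$

(ii) *Suppose that $\bar R_k=R_*+R_k-\|\varepsilon\|^2+\eta_k>0$ for $k\le K_n$, where $R_*=n+O_P(\sqrt n\log n)$ and $\eta_k=o_P(D(k))$. Then*

$$n\log\bar R_k+2N=\mathrm{const}+C_k+\eta_k+o_P(1),\qquad k\in\mathcal K.$$

*If $s_n\to0$, the minimizer of $n\log\bar R_k+(2+s_n)N+o(1)$ lies in $\mathcal K$ w.h.p. Both conclusions are uniform in any further index in which the hypotheses are uniform.*

Rank the elements of $\mathcal K$ as $k_1,k_2,\dots$ in increasing order of $C_k$, and put $\Gamma_j=(C_{k_j}-C_{k_1})/a_n$.

**Lemma 4** (i) *For fixed $L$, the vector $(x(k_j),\Gamma_j)_{j\le L}$ converges in distribution to $(\xi_j,\log(\tau_j/\tau_1))_{j\le L}$. Here the $\xi_j$ are i.i.d. $N(0,1)$ and independent of $(\tau_j)$.*

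(ii) *For all $b,t>0$,*

$$\lim_{L\to\infty}\limsup_{n\to\infty}P\Big\{\sum_{j>L}e^{-2\Gamma_j+b|x(k_j)|}>t\Big\}=0.$$

(iii) *There is $a\in(0,1/2)$, depending only on $m$, such that w.h.p. $\Gamma_j\ge au^2/2$ whenever $0<|k_j-k_1|\le k_*^a$.*

(iv) *For fixed $j,l$, we have $d_{k_j}'d_{k_l}/k_*\to\kappa+v_2\mathbf 1\{j=l\}$ in probability.*

Lemma 3(ii) with $\eta_k=0$ and Lemma 4(i) show that $\hat k(\emptyset)=k_1$ w.h.p.

**Lemma 5** *Let $q\le\sqrt n\log n$, and put $y=Z'\varepsilon/\sqrt n$ and $\Delta_k=Z'd_k/\sqrt n$. W.h.p. every $\hat k(S)$ lies in $\mathcal K$. Uniformly in $S\subset[q]$ and $k\in\mathcal K$:*

(i) $\sum_{i\le q}|y_i\Delta_{ki}|=O_P\big((q+\log n)\sqrt{k_*/n}\big)$ *and*

$$n\log R_k(S)+2N=\mathrm{const}+C_k-2\sum_{i\in S}y_i\Delta_{ki}+O_P(\log^2n);$$

(ii) $n\log R_k-n\log R_k(S)=\sum_{i\in S}y_i^2+|S|\,o_P(1)$.

**Lemma 6** *Let $1\le q=o(n)$. On an enlarged probability space there is a vector $\omega\sim N(0,I_n)$, independent of $\mathcal F$, such that*

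$$n\log R_k([q])+2N=\mathrm{const}+C_k-2\sqrt\varrho\,\omega'd_k-\varrho\|H_k\omega\|^2+o_P(1),\qquad k\in\mathcal K.$$

*If $s_n\to0$, then $\tilde k\in\mathcal K$ w.h.p.*

**Proof of Theorem 1** Suppose first that $c<\infty$.

*Step 1. Only finitely many ranks matter.* By Lemma 5(i), every $\hat k(S)$ minimizes $C_k+O_P(a_n)$ over $\mathcal K$, with an error bound uniform in $S$. Since $\log(\tau_L/\tau_1)\to\infty$, Lemma 4(i) gives

$$\lim_{L\to\infty}\liminf_{n\to\infty}P\big\{\hat k(S)\in\{k_1,\dots,k_L\}\text{ for all }S\big\}=1. \tag{3.1}$$

Fix $L$, and let $\mathcal H$ be the hyperplane of vectors in $\mathbb R^L$ with coordinate sum zero. Let $V_i$ be the projection onto $\mathcal H$ of $(2y_i\Delta_{k_ji}/a_n)_{j\le L}$, and put $\Gamma=(\Gamma_j)_{j\le L}$. On the event in (3.1), the rank of $\hat k(S)$ is the position of the smallest coordinate of

$$\Gamma-\sum_{i\in S}V_i+o_P(1). \tag{3.2}$$

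*Step 2. The subset sums fill a ball.* Fix $0\ne t\in\mathcal H$. Given $\mathcal F$, the pairs $(y_i,\sum_jt_j\Delta_{k_ji})$ are i.i.d. centred normal vectors. By Lemma 4(iv), their standard deviations are

$$1+o_P(1)\qquad\text{and}\qquad\|t\|\sqrt{v_2k_*/n}\,(1+o_P(1)).$$

Their correlation is $O_P(\sqrt{k_*/n})$, by Lemma 3(i). The positive part of a product of two independent standard normal variables has mean $1/\pi$. The conditional variance of $\sum_i(t'V_i)_+$ is $O_P(q\log n/n)=o_P(1)$. Hence

$$\max_S\,t'\sum_{i\in S}V_i=\sum_i(t'V_i)_+=\frac{2q}{\pi a_n}\sqrt{\frac{v_2k_*}n}\,\|t\|+o_P(1)=\frac{\theta_mc}{\sqrt2}\,\|t\|+o_P(1).$$

In finite dimension, pointwise convergence of support functions implies Hausdorff convergence of convex sets. So the convex hull of the subset sums converges in probability to the ball in $\mathcal H$ with centre zero and radius $\theta_mc/\sqrt2$.

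Each point of this hull equals $\sum_ih_iV_i$ for some $h\in[0,1]^q$. An extreme point of the set of such $h$ has at most $L$ fractional coordinates. Rounding them moves the sum by at most $L\max_i\|V_i\|=O_P(n^{-1/2}\log^{3/2}n)$. Thus the set of subset sums itself converges to the ball.

*Step 3. Counting the selected ranks.* Let $\mathcal C_j$ be the cone of vectors whose $j$th coordinate is smallest. It is the closure of its interior, and it is invariant under adding a constant to all coordinates. By (3.2) and Step 2, in the limit rank $j$ is selected by some $S$ if $\sqrt2\,\mathrm{dist}(\Gamma,\mathcal C_j)<\theta_mc$. It is selected by no $S$ if the reverse strict inequality holds. Rank 1 is selected by $S=\emptyset$.

The nearest point of $\mathcal C_j$ is obtained by lowering the $j$th coordinate to some level and raising all coordinates below that level up to it. By Lemma 4(i), the variables $\sqrt2\,\mathrm{dist}(\Gamma,\mathcal C_j)$ therefore converge jointly to the $\delta_j$ of (2.2).

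For $j\ge2$ and fixed earlier arrival times, $\delta_j$ is a convex function of $\log\tau_j$. It vanishes at $\log\tau_1$ and is positive beyond that point, so it is strictly increasing there. Hence $\delta_j$ has no atoms. Also $\delta_j\ge\log(\tau_j/\tau_1)\to\infty$. Letting $L\to\infty$ proves (ii).

Since $\delta_2=\log(\tau_2/\tau_1)$ is standard exponential and $\delta_j\ge\delta_2$ for $j\ge2$, the probability of a single value tends to $e^{-\theta_mc}$. By Lemma 4(i), w.h.p. no two of $k_1,\dots,k_L$ are within $\ell_n$ of each other. With (3.1), this proves (i).

If $c=\infty$, restrict $S$ to the first $\lfloor c'\sqrt{n/\log n}\rfloor$ irrelevant predictors, apply the finite case, and let $c'\to\infty$. ∎

**Proof of Theorem 2** It suffices to argue along subsequences.

*Step 1. Reduction to $s_n\to0$.* By Lemmas 1, 3 and 6, the function minimized by $\tilde k$ equals $\mathrm{const}+D(k)+s_nk+o_P(k_*)$ on $\mathcal K$. Suppose that $|s_n|$ stays bounded away from zero, so that $c_n\to\infty$. Since $D'(k_*)=0$, for small fixed $t>0$ the integer nearest $k_*(1-t\,\mathrm{sign}\,s_n)$ w.h.p. beats every $k$ within $k_*^a$ of $k_1$. Both assertions follow in this case.

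Now let $s_n\to0$, and put

$$\alpha_n=(\varrho-s_n)w_n/a_n,\qquad \beta_n=2\sqrt{v_2\varrho k_*}/a_n.$$

Then $c_n^2=\alpha_n^2+\beta_n^2$ and $\beta_n\asymp\sqrt\varrho\,u$. By Lemma 6, w.h.p. the rank of $\tilde k$ maximizes $-\Gamma_j+U_j+E_j$, where

$$U_j=\alpha_nx(k_j)+\frac{2\sqrt\varrho}{a_n}\,\omega'd_{k_j},\qquad E_j=\frac\varrho{a_n}\big(\|H_{k_j}\omega\|^2-\mathrm{tr}H_{k_j}\big)+o_P(1).$$

Chi-square bounds, applied conditionally on $\mathcal F$, give

$$E_j=o_P(1+\beta_n)\ \text{ for fixed }j,\qquad \max_j|E_j|=O_P(\beta_n^2)+o_P(1). \tag{3.3}$$

By Lemma 4(iv), the second summands of $U_1,\dots,U_L$ are conditionally normal with covariances

$$\beta_n^2\big(\kappa/v_2+\mathbf 1\{j=l\}+o_P(1)\big). \tag{3.4}$$

The term $\kappa/v_2$ represents a shift common to all $j$, which does not affect the maximizer.

*Step 2. The case $c_n\to c<\infty$.* We may assume that $\alpha_n$ and $\beta_n$ converge. Since $\max_{k\in\mathcal K}\|d_k\|^2=O_P(k_*)$,

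$$E\Big\{\sum_{j>L}e^{2(U_j-\Gamma_j)}\,\Big|\,\mathcal F\Big\}\le O_P(1)\sum_{j>L}e^{-2\Gamma_j+C|x(k_j)|}.$$

By Lemma 4(ii) and (3.3), the rank of $\tilde k$ is therefore bounded in probability. By Lemma 4(i), (3.3) and (3.4), it converges in distribution to the maximizer of

$$-\log\tau_j+c\,\xi_j^*,$$

where the $\xi_j^*$ are i.i.d. $N(0,1)$ and independent of $(\tau_j)$.

The pairs $(-\log\tau_j,\xi_j^*)$ form a Poisson process with intensity $e^{-s}\phi(x)\,ds\,dx$. A point $(s,x)$ is the maximizer both before and after the perturbation exactly when no point $(s',x')$ satisfies $s'>s$ or $s'+cx'>s+cx$. This excluded region has intensity $e^{-s}J(x)$, where $J(x)=E\max(1,e^{c(\xi-x)})$. By the Mecke formula, the probability that rank 1 remains the maximizer is

$$\iint e^{-s}\exp\{-e^{-s}J(x)\}\,\phi(x)\,ds\,dx=\int\frac{\phi(x)}{J(x)}\,dx=\Psi(c).$$

*Step 3. The case $c_n\to\infty$.* We may assume that $\alpha_n/c_n$ and $\beta_n/c_n$ converge. Then $((-\Gamma_j+U_j+E_j)/c_n)_{j\le L}$ converges to i.i.d. standard normal variables plus a common shift. Hence $\limsup P\{\tilde k=k_1\}\le1/L$ for every $L$.

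*Step 4. Neighbours of $k_1$.* Consider the ranks $j$ with $0<|k_j-k_1|\le k_*^a$. Uniformly over them, $\alpha_n\{x(k_j)-x(k_1)\}=o(1)$. The remaining terms of $U_j+E_j-U_1-E_1$ are $O_P(\beta_nu+\beta_n^2)+o_P(1)=o_P(u^2)$. By Lemma 4(iii), w.h.p. none of these ranks beats rank 1. ∎

**Proof of Theorem 3** Let $c<\infty$. Consider a model that omits a relevant predictor with coefficient $b$. Its residual sum of squares is at least that of the model with the same knots and all the other predictors. The latter is stochastically at least $(1+b^2)\chi^2_{n-o(n)}$. A union bound over $k$ and the $p_0$ relevant predictors shows that w.h.p. all such models have criterion at least $c_0n$. The true model attains $o_P(n)$, so only correct models compete.

Given $\mathcal F$, the $y_i$ are i.i.d. normal with variance $1+O_P(n^{-1/2})$. The normal tail formula gives, for each real $t$,

$$P\Big\{\max_iy_i^2\le\log n+t\Big\}\longrightarrow\exp\big(-c\sqrt{2/\pi}\,e^{-t/2}\big).$$

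Fix $t>0$ and apply Lemma 5(ii). Outside an event of vanishing probability, the following two implications hold. If $\max y_i^2\le\log n-t$, every pair $(S,k)$ with $S\ne\emptyset$ and $k\in\mathcal K$ loses to $(\emptyset,k)$. If $y_i^2>\log n+t$ for some $i$, then $(\{i\},\hat k(\emptyset))$ beats $(\emptyset,\hat k(\emptyset))$. Letting $t\downarrow0$ gives the result. The case $c=\infty$ follows by restricting to a subset of the predictors, as in Theorem 1. ∎

## 4 Appendices

### Appendix A

**Proof of Lemma 1** Let $\Pi_k$ be the orthogonal projection of $L^2[0,1]$ onto $\mathcal S_k$. Embed $\mathbb R^n$ isometrically in $L^2$ by sending $x$ to the step function equal to $\sqrt n\,x_i$ on $((i-1)/n,i/n]$.

For $s\in\mathcal S_k$, the step function with values $s(T_i)$ lies within $\|s'\|/n\le Ck\|s\|/n$ of $s$. Thus each unit vector in the range of either $P_k$ or $\Pi_k$ lies within $Ck/n$ of the other range. It follows that

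$$\|P_k-\Pi_k\|_{\rm op}\le Ck/n,\qquad \|b_k-\sqrt n(I-\Pi_k)g_0\|\le Ck/\sqrt n. \tag{4.1}$$

We use two standard facts, with constants depending only on $r$ (see [19, Chapter 5]). First, the $L^2$-normalized B-splines form a Riesz basis of $\mathcal S_k$. Second, there is a linear projector $Q_k$ onto $\mathcal S_k$ such that, on each cell, $|Q_kh|$ is bounded by $C$ times the supremum of $|h|$ within distance $r/k$ of that cell.

Put $\gamma=g_0^{(r)}$ and $z_k(t)=k^{-r}\gamma(t)\psi(kt)$. Let $\pi_0$ be the Taylor polynomial of $g_0$ of degree $r$ at a point $t_0$. Then $\pi_0(t)-k^{-r}\gamma(t_0)\psi(kt)$ belongs to $\mathcal S_k$, because the terms of degree $r$ cancel and $\psi\in C^{r-2}$. Within distance $C/k$ of $t_0$, this spline differs from $g_0-z_k$ by $O(k^{-r-1})$. Applying $Q_k$ gives

$$\|(I-\Pi_k)(g_0-z_k)\|=O(k^{-r-1}).$$

Each interior B-spline is orthogonal to $\psi(k\,\cdot)$, since its translates by multiples of $1/k$ sum to a constant and $\int_0^1\psi=0$. After normalization, its inner product with $z_k$ is therefore $O(k^{-r-3/2})$. For each of the at most $2r$ boundary B-splines the inner product is $O(k^{-r-1/2})$. Hence $\|\Pi_kz_k\|^2=O(k^{-2r-1})$.

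Averaging over cells gives $\|z_k\|^2=k^{-2r}\int\psi^2\int\gamma^2+O(k^{-2r-1})$. These estimates and (4.1) prove the expansion in (i). The relation $B_k+k\asymp D(k)$ follows from it for $k$ above a fixed constant. For the remaining $k$ it holds because $g_0\notin\mathcal S_k$.

For (ii), the same estimates give

$$b_k'b_l=n(kl)^{-r}\int_0^1\gamma^2(t)\psi(kt)\psi(lt)\,dt+O(\sqrt{k_*}).$$

The Fourier coefficients of $\psi$ are $O(|\nu|^{-r})$ and vanish at $\nu=0$. Those of $\gamma^2$ are $O((1+|\nu|)^{-1})$. So the integral is bounded in absolute value by

$$C\sum_{i,j\ne0}|ij|^{-r}(1+|ik-jl|)^{-1}.$$

The terms with $i=j$ contribute $O(1/|k-l|)$. Those with $i\ne j$ and $|j|\le k/(2|k-l|)$ have $|ik-jl|\ge k/2$ and contribute $O(1/k)$. The rest contribute $O(|k-l|/k)$. Since $|k-l|\le k_*^{4/5}$ for large $n$ and $n(kl)^{-r}\asymp k_*$, (ii) follows. ∎

### Appendix B

**Proof of Lemma 2** By (4.1), replacing $P_k,P_l$ by $\Pi_k,\Pi_l$ changes the trace by $O(k_*^2/n)$. The periodic splines have codimension $m$ in $\mathcal S_k$, so passing to their projections changes it by $O(1)$.

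The $r$th derivative of a periodic spline is a signed measure on the knots with total mass zero. The complexified periodic space therefore has an orthogonal basis consisting of the constant and one function for each nonzero residue class modulo $k$. That function has Fourier coefficients $\nu^{-r}$ on its class and zero elsewhere.

In the Fourier basis, the projection thus has diagonal entries $f(\nu/k)$. Its $(\nu,\nu')$ entry has modulus $\{f(\nu/k)f(\nu'/k)\}^{1/2}$ if $\nu\equiv\nu'\pmod k$, and is zero otherwise. Moreover,

$$|f(x)|+|f'(x)|\le C(1+|x|)^{-2r},$$

because $f(x)$ is $(\sin\pi x/\pi x)^{2r}$ divided by a smooth positive periodic function.

The diagonal entries contribute to the trace

$$\sum_\nu f(\nu/k)f(\nu/l)=\sum_\nu f(\nu/k)^2+O(|k-l|)=\kappa k+O(|k-l|).$$

An off-diagonal pair contributes only if $\nu-\nu'$ is a nonzero multiple of $M=\mathrm{lcm}(k,l)\ge kl/|k-l|$. Its contribution is at most $C(1+|\nu|/k)^{-2r}(1+|\nu'|/k)^{-2r}$, and one of $|\nu|,|\nu'|$ is at least $M/2$. Summing first over that index bounds the total by $Ck(k/M)^{2r}\le C|k-l|$. Finally, $|k-l|+|k-k_*|=O(k_*^{4/5})$. ∎

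### Appendix C

**Proof of Lemma 3** (i) The matrix $G_k=H_k-P_k$ projects onto a uniformly distributed $p_0$-dimensional subspace of the range of $I-P_k$, independent of $\varepsilon$. We have $e_k=(I-G_k)h_k$, where $h_k=b_k+(I-P_k)\varepsilon$ has squared norm $O_P(n)$. The beta tail bound and a union bound give $\|G_kh_k\|^2=O_P(\log n)$. This proves the approximation to $d_k$ and the first expansion of $C_k$.

Normal and chi-square tail bounds give the second expansion and the bound on $\|d_k\|^2$. The bound on $\varepsilon'd_k$ then follows from $R_k-\|\varepsilon\|^2=2\varepsilon'd_k+\|d_k\|^2$.

(ii) Put $t_k=\bar R_k-R_*=C_k+\eta_k-2k$. On $\mathcal K$ we have $t_k=O_P(k_*)$, so $n\log(1+t_k/R_*)=t_k+o_P(1)$. This is the stated expansion.

For all $k$ we have $C_k+\eta_k=(B_k+k)(1+o_P(1))$. In particular $t_k\ge-2K_n$ w.h.p. If $t_k\le K_n$, then

$$n\log(1+t_k/R_*)+(2+s_n)k=(B_k+k)(1+o_P(1)).$$

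If $t_k>K_n$, the left side exceeds $K_n/2\gg k_*$ w.h.p. By Lemma 1(i) and the form of $D$, we have $B_k+k\ge(1+c_0)D(k_*)$ outside $\mathcal K$, while $B_k+k=D(k_*)+O(1)$ at $k=\lfloor k_*\rfloor$. So the minimizer lies in $\mathcal K$ w.h.p. ∎

### Appendix D

**Proof of Lemma 4**

*Step 1. Standardization.* On $\mathcal K$ we have $C_k=D(k)+O_P(\sqrt{k_*\log n})$ and $D(k)-D(k_*)\ge c_0(k-k_*)^2/k_*$. Hence, w.h.p.,

$$(C_k-C_{k_1})/a_n\ge c_0x(k)^2\quad\text{and}\quad x(k)^2\ge c_0\log^{5/2}k_*\qquad\text{for all }k\in\mathcal K\setminus\mathcal W. \tag{4.2}$$

Let $\bar P$ be the average of $P_k$ over $\mathcal W$. For $k\in\mathcal W$ put

$$F_k=\frac{\varepsilon'(P_k-\bar P)\varepsilon-\mathrm{tr}(P_k-\bar P)-2b_k'\varepsilon}{\sqrt{v_1k_*}}.$$

Write $\bar\Phi=1-\Phi$, and define $u_n$ by $\sqrt{2\pi}\,w_n\bar\Phi(u_n)=1$. Then $u_n/u\to1$. Lemmas 1(i) and 3(i), with a Taylor expansion of $D$, give on $\mathcal W$

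$$-C_k/a_n=\mathrm{const}+\zeta_k+o_P(1),\qquad \zeta_k=u(F_k-u_n)-x(k)^2/2. \tag{4.3}$$

By Lemma 2,

$$\mathrm{tr}\{(P_k-\bar P)(P_l-\bar P)\}=(1-\kappa)k_*\mathbf 1\{k=l\}+O(k_*^{4/5}).$$

Also $4B_k=2k_*/r+O(k_*^{4/5})$ on $\mathcal W$. Fix $\rho\in(2/(rv_1),1)$. Lemma 1(ii) and the Cauchy–Schwarz inequality give, for large $n$ and $k\ne l$,

$$\mathrm{Var}\,F_k=1+O(k_*^{-1/5}),\qquad|\mathrm{Cov}(F_k,F_l)|\le\min\{\rho,\,C|k-l|^{-1/4}\}. \tag{4.4}$$

*Step 2. Joint tails.* Let $F$ be a vector of a fixed number $j$ of the $F_k$, with covariance matrix $\Sigma$. For $z\in\mathbb C^j$, write $z'F=\varepsilon'M\varepsilon-\mathrm{tr}M+b'\varepsilon$. Then $\|M\|_{\rm op}\le C|z|k_*^{-1/2}$ and $\|M\|_{\rm F}+\|b\|\le C|z|$. For $|z|\le k_*^{1/10}$ it follows that

$$\log Ee^{z'F}=-\tfrac12\log\det(I-2M)-\mathrm{tr}M+\tfrac12b'(I-2M)^{-1}b=\tfrac12z'\Sigma z+O(|z|^3k_*^{-1/2}). \tag{4.5}$$

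Fix $a\in(0,1/2)$, and call the $j$ indices *separated* if they are pairwise more than $k_*^a$ apart. In that case $\Sigma=I+O(k_*^{-a/4})$, and we claim that

$$P\{F>y\text{ coordinatewise}\}=(1+o(1))\prod_{i\le j}\bar\Phi(y_i),\qquad \max_i|y_i|\le\log^3k_*. \tag{4.6}$$

To prove this, add to $F$ an independent $N(0,h^2I)$ vector, with $h=k_*^{-a/20}$. By Fourier inversion after exponential tilting, the density of the sum at a point $y$ with $|y|\le\log^4k_*$ is

$$(2\pi)^{-j}\int_{\mathbb R^j}E(e^{z'F})\exp\big(\tfrac12h^2z'z-z'y\big)\,dt,\qquad z=y+\mathrm it.$$

For $|t|\le h^{-2}$, (4.5) shows that the integrand equals $\exp\{-|y|^2/2-|t|^2/2+h^2z'z/2+o(1)\}$. For larger $t$, its modulus is at most $C\exp(-|y|^2/2-h^2|t|^2/2)$, and this range contributes $o(e^{-|y|^2/2})$. By dominated convergence the density is $(1+o(1))\prod_i\phi(y_i)$.

By (4.5) and Chernoff's bound, the region $|y|>\log^4k_*$ has probability $O(\exp(-c_0\log^8k_*))$. The added vector exceeds $\sqrt h$ in norm with probability $O(e^{-c_0/h})$. Both probabilities are negligible relative to the right side of (4.6). Shifting each $y_i$ by $\sqrt h$ changes that side by a factor $1+o(1)$. This proves (4.6).

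*Step 3. Poisson convergence.* Standard bounds on the normal hazard rate give

$$\frac{\bar\Phi(u_n+t/u)}{\bar\Phi(u_n)}\to e^{-t}\ \text{ locally uniformly},\qquad \frac{\bar\Phi(u_n+t/u)}{\bar\Phi(u_n)}\le\max(e^{-t/2},e^{-3t/2}), \tag{4.7}$$

where the inequality holds for all real $t$ once $n$ is large.

Fix intervals $I_1,\dots,I_j$ and reals $t_1,\dots,t_j$. Count the tuples $(l_1,\dots,l_j)$ of distinct elements of $\mathcal W$ such that $x(l_i)\in I_i$ and $\zeta_{l_i}>t_i$ for all $i$. By (4.6), (4.7) and Riemann summation, the expected number of separated tuples tends to

$$\prod_{i\le j}e^{-t_i}\int_{I_i}\phi. \tag{4.8}$$

For a tuple that is not separated, join indices at distance at most $k_*^a$. Suppose the resulting graph has $d<j$ components. There are at most $k_*^{3d/4+aj+o(1)}$ such tuples. Choose two indices from one nontrivial component and one index from each other component. Sum the corresponding $F_k$, with weight $1/(1+\rho)$ on the first two and weight 1 on the others.

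Put $\mu=d-1+2/(1+\rho)$, so that $\mu>d$. By (4.4), the weighted sum has variance at most $\mu+o(1)$. If the tuple is counted, the sum exceeds $\mu u(1-o(1))$. By (4.5) this has probability at most $k_*^{-3\mu/4+o(1)}$. Choosing $a$ small, depending on $j$ and $\rho$, makes the total contribution of these tuples vanish.

Thus all joint factorial moments of the point process $\{(x(k),\zeta_k)\}$ converge as in (4.8). The process therefore converges on $[-\infty,\infty]\times(-\infty,\infty]$ to a Poisson process with intensity $\phi(x)e^{-t}\,dx\,dt$. The points of the limit, in decreasing order of the second coordinate, are $(\xi_j,-\log\tau_j)$. With (4.2) and (4.3), this proves (i).

*Step 4. The remaining assertions.* For all $t\le0$,

$$E\sum_{k\in\mathcal W}e^{b|x(k)|}\mathbf 1\{\zeta_k>t\}\le Ce^{3|t|/2}.$$

Indeed, for $t\ge-u^2\log k_*$, (4.6) with $j=1$ and (4.7) bound $P\{\zeta_k>t\}$ by $Cw_n^{-1}e^{3|t|/2-x(k)^2/4}$. For smaller $t$ the inequality is trivial, since $|x(k)|\le C\log^{5/4}k_*$ on $\mathcal W$. Integrating against $2e^{2t}\,dt$ over $t\le-s$ gives

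$$E\sum_{k\in\mathcal W}e^{b|x(k)|}\min(e^{2\zeta_k},e^{-2s})\le Ce^{-s/2},\qquad s\ge0.$$

By Step 3, $\zeta_{k_1}=O_P(1)$, and $\zeta_{k_L}\to-\infty$ in probability as first $n$ and then $L$ tend to infinity. By (4.2), the indices outside $\mathcal W$ contribute $o_P(1)$ to the sum in (ii). This proves (ii).

For (iii), (4.4) and (4.5) bound the expected number of pairs in $\mathcal W$ with $0<|k-l|\le k_*^a$ and $\min(F_k,F_l)\ge(1-a)u$ by

$$k_*^{\,3/4+a-3(1-a)^2/\{2(1+\rho)\}+o(1)}.$$

This tends to zero for small $a$. Since $F_{k_1}/u\to1$ in probability, w.h.p. every other $k$ within $k_*^a$ of $k_1$ has $F_k<(1-a)u$. Now apply (4.3).

For (iv), the variable $(b_k-P_k\varepsilon)'(b_l-P_l\varepsilon)$ is a Gaussian polynomial of degree two. Its mean is $b_k'b_l+\mathrm{tr}(P_kP_l)$ and its variance is $O(k_*)$. Such polynomials have exponential tails on the scale of their standard deviation. Hence, by Lemma 3(i),

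$$d_k'd_l=b_k'b_l+\mathrm{tr}(P_kP_l)+O_P(\sqrt{k_*}\log n),\qquad k,l\in\mathcal W.$$

By (i), $|k_j-k_l|\to\infty$ in probability for $j\ne l$. Lemmas 1 and 2 and the identity $\kappa+v_2=1+1/(2r)$ give (iv). ∎

### Appendix E

**Proof of Lemma 5** Put $q'=q+\log n$ and condition on $\mathcal F$. The singular values of an $a\times b$ standard normal matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-c_0t^2}$ (see [20]). This fact and chi-square bounds give, for $k\le K_n$,

$$\|y\|^2=O_P(q'),\qquad \|\Delta_k\|^2=O_P(q'D(k)/n),$$

$$\|Z'Z/n-I\|_{\rm op}=O_P(\sqrt{q'/n}),\qquad \|Z'H_kZ\|_{\rm op}=O_P(q'+k).$$

These bounds pass to all subvectors and principal submatrices, so they hold simultaneously for all $S$. The Cauchy–Schwarz inequality gives $\sum_i|y_i\Delta_{ki}|=O_P(q'\sqrt{D(k)/n})$, which is $o_P(D(k))$.

Let $M_S=Z_S'Z_S/n$ and $M_{S,k}=Z_S'(I-H_k)Z_S/n$. Then

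$$R_k-R_k(S)=(y+\Delta_k)_S'\,M_{S,k}^{-1}\,(y+\Delta_k)_S. \tag{4.9}$$

By the bounds above, this equals

$$y_S'M_S^{-1}y_S+2\sum_{i\in S}y_i\Delta_{ki}+O_P\Big(\frac{q'^2+q'D(k)+q'^{3/2}\sqrt{D(k)}}n\Big).$$

The remainder is $o_P(D(k))$ for all $k$, and is $O_P(\log^2n)$ on $\mathcal K$. Lemma 3(ii), with $R_*=\|\varepsilon\|^2-y_S'M_S^{-1}y_S$, now gives the localization and (i).

On $\mathcal K$, (4.9) also gives

$$n\log R_k-n\log R_k(S)=\big(1+O_P(n^{-1/5})\big)\sum_{i\in S}(y_i+\Delta_{ki})^2.$$

Since $\max_i|y_i|=O_P(\sqrt{\log n})$ and $\max_{i,\,k\in\mathcal K}|\Delta_{ki}|=O_P(n^{-1/3})$, (ii) follows. ∎

### Appendix F

**Proof of Lemma 6** Let $P_Z$ project onto the column space of $Z$. This is a uniformly distributed $q$-dimensional subspace, independent of $\mathcal F$. Put $\vartheta=q/n$ and $\Xi=(P_Z-\vartheta I)/(1-\vartheta)$, so that $I-P_Z=(1-\vartheta)(I-\Xi)$. Minimizing $\|(I-P_Z)(e_k-x)\|^2$ over $x$ in the range of $H_k$ gives

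$$\frac{R_k([q])}{1-\vartheta}=R_k-e_k'\Xi e_k-(H_k\Xi e_k)'(I-H_k\Xi H_k)^{-1}(H_k\Xi e_k). \tag{4.10}$$

We first describe $\Xi\varepsilon$. The ratio $\hat\vartheta=\|P_Z\varepsilon\|^2/\|\varepsilon\|^2$ is beta distributed, with mean $\vartheta$ and variance at most $2\vartheta/n$. Hence $\hat\vartheta^{1/2}=\vartheta^{1/2}+O_P(n^{-1/2})$. By rotational invariance,

$$P_Z\varepsilon=\hat\vartheta\varepsilon+\{\hat\vartheta(1-\hat\vartheta)\}^{1/2}\|\varepsilon\|\,\mathbf e,$$

where, given $\mathcal F$, $\mathbf e$ is uniform on the unit sphere of $\varepsilon^\perp$.

Take $\chi\ge0$ with $\chi^2\sim\chi^2_{n-1}$ and $\xi\sim N(0,1)$, independent of each other and of everything else. Put $\omega=\chi\mathbf e+\xi\varepsilon/\|\varepsilon\|$. Then $\omega\sim N(0,I_n)$ is independent of $\mathcal F$, and

$$\Xi\varepsilon=t_1\varepsilon+(\sqrt\varrho+t_2)\,\omega \tag{4.11}$$

for scalars $t_1,t_2=O_P(n^{-1/2})$.

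Next, concentration on the sphere gives $P\{|x'\Xi x|>t\}\le2e^{-c_0nt^2}$ for each fixed unit vector $x$ (see [20]). Let $\mathcal E_k$ be the span of $d_k$ and the range of $H_k$. Its unit sphere has a $1/4$-net with at most $9^{N+p_0+1}$ points. A union bound, conditional on $\mathcal F$, shows that the compression of $\Xi$ to $\mathcal E_k$ has norm

$$O_P\big(\sqrt{(k+\log n)/n}\big),\qquad k\le K_n. \tag{4.12}$$

Insert $e_k=\varepsilon+d_k$ in (4.10). Use (4.11), (4.12), Lemma 3(i), and the bounds

$$\omega'd_k=O_P\big(\sqrt{D(k)\log n}\big),\qquad \|H_k\omega\|^2+\|H_k\varepsilon\|^2=O_P(D(k)).$$

Since $\varrho\to0$, we obtain

$$\frac{R_k([q])}{1-\vartheta}=R_k-\varepsilon'\Xi\varepsilon+\eta_k,$$

with $\eta_k=o_P(D(k))$ for all $k\le K_n$. On $\mathcal K$, more precisely,

$$\eta_k=-2\sqrt\varrho\,\omega'd_k-\varrho\|H_k\omega\|^2+O_P(k_*^{3/2}/\sqrt n).$$

The last term is $o_P(1)$, and $\varepsilon'\Xi\varepsilon=O_P(\sqrt n)$ by (4.11). Lemma 3(ii), with $R_*=\|\varepsilon\|^2-\varepsilon'\Xi\varepsilon$, completes the proof. ∎

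## References

[1] P. D. Shi, H. Y. Wang, & Z. G. Zheng, *Semiparametric model selection in large samples*, Peking University, revised January 2000.

[2] R. F. Engle, C. W. J. Granger, J. Rice, & A. Weiss, Semiparametric estimates of the relation between weather and electricity sales, *J. Amer. Statist. Assoc.*, 1986, **81**: 310–320.

[3] P. D. Shi, & C. L. Tsai, Semiparametric regression model selections, *J. Statist. Plann. Inference*, 1999, **77**: 119–139.

[4] H. Chen, & K. W. Chen, Selection of the splined variables and convergence rates in a partial spline model, *Canad. J. Statist.*, 1991, **19**: 323–339.

[5] F. Bunea, Consistent covariate selection and post model selection inference in semiparametric regression, *Ann. Statist.*, 2004, **32**: 898–927.

[6] H. Xie, & J. Huang, SCAD-penalized regression in high-dimensional partially linear models, *Ann. Statist.*, 2009, **37**: 673–696.

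[7] K. C. Li, Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set, *Ann. Statist.*, 1987, **15**: 958–975.

[8] J. Shao, An asymptotic theory for linear model selection, *Statistica Sinica*, 1997, **7**: 221–242.

[9] W. Härdle, P. Hall, & J. S. Marron, How far are automatically chosen regression smoothing parameters from their optimum?, *J. Amer. Statist. Assoc.*, 1988, **83**: 86–95.

[10] S. Arlot, & M. Lerasle, Choice of $V$ for $V$-fold cross-validation in least-squares density estimation, arXiv:1210.5830.

[11] G. G. Agarwal, & W. J. Studden, Asymptotic integrated mean square error using least squares and bias minimizing splines, *Ann. Statist.*, 1980, **8**: 1307–1325.

[12] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, Philadelphia, 1992.

[13] M. R. Leadbetter, G. Lindgren, & H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*, Springer, New York, 1983.

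[14] J. Hüsler, & R. D. Reiss, Maxima of normal random vectors: between independence and complete dependence, *Statist. Probab. Lett.*, 1989, **7**: 283–286.

[15] S. Chatterjee, *Superconcentration and Related Topics*, Springer, Cham, 2014.

[16] R. Moulton, & Y. Jiang, Maximally consistent sampling and the Jaccard index of probability distributions, *Proc. IEEE International Conference on Data Mining*, 2018.

[17] Z. Artstein, & R. A. Vitale, A strong law of large numbers for random compact sets, *Ann. Probab.*, 1975, **3**: 879–882.

[18] J. Chen, & Z. Chen, Extended Bayesian information criteria for model selection with large model spaces, *Biometrika*, 2008, **95**: 759–771.

[19] R. A. DeVore, & G. G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.
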